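# A sharp sparsity threshold for inference from multiple heterogeneous networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference on linear functionals of a multi-graphon, from $m$ networks of density $\rho$ on the same $n$ nodes with unobserved latent positions. Chandna and Maugis state a central limit theorem for such functionals when the aggregate degree $d=nm\rho$ satisfies $d\gg\sqrt{n\log n}$ and $m=o((n/\log n)^2)$. We determine the exact range in which such a theorem is possible. Suppose that the multi-graphon separates nodes and has Hölder smoothness $\beta>1$, and that the test function has smoothness $\alpha\ge1$. Put $s=\beta+\min(\alpha,\beta)$. A uniformly root-$n$ asymptotically normal estimator exists if and only if $d\log n\gg n^{1/s}$, with no upper restriction on $m$. In that range our estimator is efficient and yields confidence intervals. On both sides of the threshold it attains the minimax rate $n^{-1/2}+(d\log n)^{-s/2}$, provided $d\ge\log^2n$.

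## 1 Introduction

Many studies record several networks on one set of nodes, such as daily contacts in a colony or brain connections in different subjects. The multi-graphon of Chandna and Maugis [4] describes these data by a function $f(u,v;z)$ of two node positions and one network position. Series coefficients and kernel averages of $f$ are integrals of $f$ against a test function $h$. How many edges are needed for normal inference on such an integral?

The main theorem of [4] gives a sufficient condition. It inserts estimated positions into an empirical average, and states asymptotic normality when $\rho^2m^2n/\log n\to\infty$ and $m=o((n/\log n)^2)$. In terms of $d=nm\rho$, the first condition is $d\gg\sqrt{n\log n}$.

The difficulty is that positions can only be estimated with noise. For one dense network under shape constraints, the optimal maximal error is of order $\sqrt{\log n/n}$ [7]. Work on sparse, dynamic and multilayer graphons has mainly bounded estimation errors for edge probabilities, or for the graphon up to rearrangement [12, 14, 16, 18]. Central limit theorems are available for subgraph counts [3] and degree distributions [5, 15], which do not require locating the nodes. Outside networks, Jochmans and Weidner [11] study a distribution observed through $n$ draws with noise variance of order $1/d$. Their bias correction relaxes $d\gg n^{1/2}$ to $d\gg n^{1/4}$. We know of no earlier necessary and sufficient condition for the problem in [4].

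We show that the condition is $d\log n\gg n^{1/s}$. Since $s>2$, it is polynomially weaker than the condition in [4], even for Lipschitz test functions. Our estimator avoids inserting individual positions. It first finds a noisy score whose noiseless value is an increasing function $\phi(x_i)$ of the position. It then estimates $e^{\mathrm i\omega\phi(x_i)}$ almost without bias, at frequencies up to order $\sqrt{d\log n}$. Finally it expands the test function in these waves, in such a way that every approximation error enters at second order.

Several ingredients are borrowed. Unbiased estimation of an approximating polynomial is standard in functional estimation [10]. The resolution $(d\log n)^{-1/2}$ appears for binomial mixtures in [21]; see [13] for smooth mixing densities. Our treatment of the boundary is a uniform-norm version of generalized sampling with piecewise polynomials [1]. We use cross-fitting [17] and Student intervals from groups [9], and our influence function has the classical form for L-statistics.

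## 2 Model elicitation

For $\gamma\ge1$, let $\|g\|_{(\gamma)}$ be the maximum of the sup norms of the partial derivatives of $g$ of order at most $\lceil\gamma\rceil-1$, and of the Hölder constants of exponent $\gamma-\lceil\gamma\rceil+1$ of those of top order. Thus $\|\cdot\|_{(1)}$ is the Lipschitz norm.

Network $l$ has a position $z_l$ and an observed covariate $\check z_l$. These are arbitrary and fixed until Corollary 1. Write $f_l=f(\cdot,\cdot;z_l)$.

**Definition 1 (Separated multi-graphon).** Fix $\beta>1$, $L,\kappa>0$ and an integer $q$. Let $b_{l\nu}\in[-1,1]$, $\nu\le q$, be known weights with $b_{l1}=1$, and put $\bar f_\nu=m^{-1}\sum_lb_{l\nu}f_l$. We write $f\in\mathcal F=\mathcal F(\beta,L,\kappa)$ if the $f_l:[0,1]^2\to[0,\infty)$ are symmetric, $\|f_l\|_{(\beta)}\le L$, $\iint\bar f_1=1$, and
$$\sum_{\nu\le q}\int_0^1\big(\bar f_\nu(u,v)-\bar f_\nu(u',v)\big)^2dv\ge\kappa^2(u-u')^2\quad\text{for all }u,u'.\tag{2.1}$$

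For $q=1$, the left side of (2.1) is the node distance of [2, 4]. The condition makes explicit that this distance identifies the positions. It requires neither monotone degrees nor finite rank. Taking $q>1$, with weights computed from the covariates, also admits networks whose structure cancels on averaging.

**Definition 2 (Random graph model).** The positions $x_1,\dots,x_n$ are independent and uniform on $[0,1]$. Given them, the entries $A_{ijl}=A_{jil}$, for $i<j$ and $l\le m$, are independent Bernoulli variables with means $\rho f_l(x_i,x_j)\le1$. There are no self-loops, and $\rho$ is unknown.

**Remark 1.** Reflecting all positions and $f$ leaves the data unchanged. We name the two orientations so that $x_1<x_2$, and condition on this event throughout.

**Definition 3 (Linear functional).** Let $h_l=h(\cdot,\cdot;\check z_l)$ be known symmetric functions with $\|h_l\|_{(\alpha)}\le1$, where $\alpha\ge1$. The target is
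$$\theta=\theta(f)=\frac1m\sum_l\iint h_lf_l .$$
Its influence function $\psi$ and variance $\sigma^2=\int_0^1\psi^2$ are defined by
$$a(u)=\frac2m\sum_l\int_0^1\big(h_l(u,v)-\theta\big)\,\partial_1f_l(u,v)\,dv,\qquad\psi(x)=\int_0^1a(u)\big(u-\mathbf 1\{x\le u\}\big)du .$$

This corresponds to the test functions of [4], which are linear in the edge variable, after edges are rescaled by $\rho$.

We let $n\to\infty$ and assume throughout that $d=nm\rho\ge\log^2n$. The quantities $m,\rho,f,h$ and $b$ may all depend on $n$, so the upper bounds are uniform in them. We put $s=\beta+\min(\alpha,\beta)$.

## 3 Latent position estimation via embedding

Fix $B\ge2$ and take disjoint folds $I_1,\dots,I_B\subset\{3,\dots,n\}$ of size $N=\lfloor(n-2)/B\rfloor$. We describe the construction for one fold $I$, with the next fold in cyclic order as its reference set $R$. Let $d_0=Nm\rho$, and let $\mathcal R$ be the $\sigma$-field generated by the positions and edges within $R$. Constants $c,C$ depend only on $\alpha,\beta,L,\kappa,q,B$.

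### 3.1 Node embedding

**Algorithm 1 (Spectral embedding).** Let $k_0$ be a constant and $k=qk_0$.

1. Set $\hat d=(N-1)^{-1}\sum_l\sum_{j,j'\in R}A_{jj'l}$.
2. For $\nu\le q$, let the columns of $U_\nu$ be $k_0$ orthonormal eigenvectors of $M_\nu=(\sum_lb_{l\nu}A_{jj'l})_{j,j'\in R}$ with the largest absolute eigenvalues.
3. For $j\in R$, set $w_{jl}=\hat d^{-1}\sqrt N\,\big(b_{l\nu}U_\nu(j,\cdot)\big)_{\nu\le q}\in\mathbb R^k$.
4. For $i\notin R$, output $Y_i=\sum_{j\in R,\,l}A_{ijl}w_{jl}$.

Given $\mathcal R$ and $x_i$, the mean of $Y_i$ is $\Phi(x_i)$, where $\Phi(u)=\rho\sum_{j,l}f_l(u,x_j)w_{jl}$. Let $\mathcal C$ be the set of curves $\Gamma:[0,1]\to\mathbb R^k$ whose coordinates have $\|\cdot\|_{(\beta)}\le2L$ and which satisfy $|\Gamma(u)-\Gamma(u')|\ge\kappa|u-u'|/4$.

**Proposition 1 (Monotone score).** There are constants $k_0,c_0>0$ and a finite set $\mathcal D$ of trigonometric polynomials $G:\mathbb R^k\to[-1,1]$ with a common period, none depending on $n$, with the following property. Define the $\mathcal R$-measurable events
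$$\mathcal E_G=\big\{\tfrac12\le\hat d/d_0\le2,\quad\Phi\in\mathcal C,\quad(G\circ\Phi)'\ge c_0\big\}.$$
One can select $\hat G\in\mathcal D$ from $(Y_i)_{i\in I\cup\{1,2\}}$ so that $\mathbb P(\mathcal E_{\hat G})\to1$.

We call $\phi=G\circ\Phi$ a *chart*. It need not approximate any fixed function, because every increasing chart orders the nodes correctly.

Let $\mathcal P$ be the set of maps $\phi:[0,1]\to[-1,1]$ with $\phi'\ge c_0/2$ and $\|\phi\|_{(\beta)}\le L_1$. We choose the constant $L_1$ so that, on $\mathcal E_G$, this set contains $G\circ\Phi\circ Q$ for every increasing bijection $Q$ of $[0,1]$ with $\|Q-\mathrm{id}\|_{(\beta)}\le1/2$.

### 3.2 Removing the embedding noise

Write $e_\omega(t)=e^{\mathrm i\omega t}$ and $\langle\omega\rangle=1+|\omega|$ for $\omega\in\mathbb Z$. Set
$$\zeta=\frac1{\beta+3},\qquad\epsilon=\frac1{64\beta},\qquad K=\Big\lfloor\min\big\{c_1(\hat d\log n)^{1/2},\,n^\zeta\big\}\Big\rfloor,\qquad\Lambda_\omega=C_1(|\omega|+\log n).$$
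For $G\in\mathcal D$, take the Fourier series $e^{\mathrm i\omega G(y)}=\sum_\xi c_\omega(\xi)e^{\mathrm i\xi\cdot y}$, and define
$$Z_i(\omega)=\sum_{|\xi|\le\Lambda_\omega}c_\omega(\xi)\prod_{j\in R,\,l}\big(1+\mathrm iA_{ijl}\,\xi\cdot w_{jl}\big),\qquad i\in I.\tag{3.1}$$

**Proposition 2 (Bias and variance).** Choose $C_1$ large and then $c_1$ small. On $\mathcal E_G$, given $\mathcal R$ and all positions, the $Z_i(\cdot)$ are independent across $i$. For $|\omega|\le2K$,
$$\big|\mathbb EZ_i(\omega)-e_\omega(\phi(x_i))\big|\le Cn^{2\zeta-1},\qquad\operatorname{Var}Z_i(\omega)\le Cn^\epsilon\min\Big\{1,\frac{\langle\omega\rangle\log n}{\sqrt d}\Big\}.$$

### 3.3 Returning to the latent scale

The next two results are deterministic, and they explain the exponents $\alpha+\beta$ and $2\beta$. Let $\mathcal T_K$ be the real $2\pi$-periodic trigonometric polynomials of degree at most $K$. We take $K$ larger than a constant.

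**Proposition 3 (Transfer).** For each $\phi\in\mathcal P$ there is a linear map $W_\phi:C[0,1]\to\mathcal T_K$ such that $\|W_\phi\eta\|_\infty\le C\|\eta\|_\infty$, $\|(W_\phi\eta)'\|_\infty\le C\|\eta\|_{(1)}$, and, for $1\le\gamma\le\beta$,
$$\Big|\int_0^1\big((W_\phi\eta)\circ\phi-\eta\big)g\Big|\le CK^{-\gamma-\beta}\|\eta\|_{(\gamma)}\|g\|_{(\beta)}.$$

For a sequence $y$, put $|y|_K^2=\sum_{0<|\omega|\le2K}\omega^{-2}|y(\omega)|^2$. For a chart $\phi$, put $\mu_\phi(\omega)=\int_0^1e_\omega\circ\phi$.

**Proposition 4 (Stability).** For $\phi_0,\phi_1\in\mathcal P$ and $H\in\mathcal T_K$,
$$\Big|\int_0^1(H\circ\phi_1-H\circ\phi_0)\,g\Big|\le C\|H'\|_\infty\|g\|_{(\beta)}\big(K^{-2\beta}+|\mu_{\phi_1}-\mu_{\phi_0}|_K\big).$$

## 4 Estimation of multi-graphon functionals

**Algorithm 2 (Functional estimator).** Carry out Steps 1–4 on each fold $I$.

1. Run Algorithm 1, select $\hat G$, and compute (3.1) with $G=\hat G$. Put $\bar Z=N^{-1}\sum_{i\in I}Z_i$.
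2. Let $\hat\phi$ be a measurable minimizer of $|\bar Z-\mu_\phi|_K$ over the compact set $\mathcal P$.
3. Apply $W_{\hat\phi}$ to both arguments of $h_l$. This gives $H_l(t,t')=\sum_{|\omega|,|\omega'|\le K}\hat H_l(\omega,\omega')e_\omega(t)e_{\omega'}(t')$.
4. Set $\hat\theta_I=T(h)/T(1)$, where
$$T(h)=\sum_l\sum_{i\ne j\in I}A_{ijl}\sum_{\omega,\omega'}\hat H_l(\omega,\omega')Z_i(\omega)Z_j(\omega')$$
and $T(1)$ is the same statistic for $h\equiv1$. If any step is undefined, set $\hat\theta_I=0$.
5. Output the mean $\hat\theta$ and the sample standard deviation $\hat\tau$ of the $B$ values $\hat\theta_I$.

The algorithm uses $\beta,L,\kappa$, but not $\rho$ or $\alpha$.

**Theorem 1.** There is $\delta=\delta(\beta)>0$ such that, uniformly over $f\in\mathcal F$ and the test functions of Definition 3, and for any $m\ge1$,
$$\hat\theta-\theta=\frac1n\sum_{i=1}^n\psi(x_i)+O_p\big(n^{-1/2-\delta}+(d\log n)^{-s/2}\big).\tag{4.1}$$
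Suppose that
$$(d\log n)^s/n\to\infty.\tag{4.2}$$
Then the bounded Lipschitz distance between the law of $\sqrt n(\hat\theta-\theta)$ and $\mathrm{Normal}(0,\sigma^2)$ tends to zero. If also $\liminf\sigma>0$, then $\sqrt B(\hat\theta-\theta)/\hat\tau$ converges to Student's law with $B-1$ degrees of freedom.

Neither the condition nor the variance can be improved.

**Theorem 2.**

(a) Let $L\ge2$, $\kappa\le1/10$ and $\rho\le1/2$. For large $n$ there are a test function $h$ and $f^0,f^1\in\mathcal F$ such that
$$|\theta(f^0)-\theta(f^1)|\ge c(d\log n)^{-s/2},$$
while the total variation distance between the two laws of the data tends to zero. Both models have the same $\rho$ and replicated layers. If $\alpha\ge\beta$, then $h$ is a fixed multiple of $u+v-1$.

Consequently, if (4.2) fails, no estimator $\tilde\theta$ makes $\sqrt n(\tilde\theta-\theta)$ asymptotically centred normal, with bounded variance, under both models.

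(b) Let $f\in\mathcal F(\beta,L',\kappa')$ with $L'<L$ and $\kappa'>\kappa$, and suppose that $\psi\to\psi_\infty$ in $L^2$. Let $\ell$ be bounded, continuous and nondecreasing on $[0,\infty)$. For every estimator $\tilde\theta$ and every $t_0>0$,
$$\liminf_n\ \sup_{\rho',f'}\ \mathbb E_{\rho',f'}\,\ell\big(\sqrt n|\tilde\theta-\theta(f')|\big)\ \ge\ \mathbb E\,\ell\big(|\mathrm{Normal}(0,\textstyle\int\psi_\infty^2)|\big).$$
The supremum is over models with $f'\in\mathcal F$ and $|\rho'/\rho-1|+\max_l\|f'_l-f_l\|_\infty\le t_0$.

Together the theorems give the minimax rate $n^{-1/2}+(d\log n)^{-s/2}$, in probability and for the worst test function. Three regimes show the size of the gain.

1. For a single network with $\alpha=\beta=2$, an average degree $n\rho\gg n^{1/4}/\log n$ is necessary and sufficient. The condition in [4] is $n\rho\gg\sqrt{n\log n}$.
2. For networks of bounded degree, $\rho\asymp1/n$, the requirement is $m\gg n^{1/s}/\log n$ networks, in place of $m\gg\sqrt{n\log n}$.
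3. For an infinitely differentiable separated multi-graphon and a Lipschitz test function, $d\ge n^c$ suffices for any fixed $c>0$.

The sampling scheme in [4] also draws the networks at random, which adds an independent term.

**Corollary 1.** Let the pairs $(z_l,\check z_l)$ be i.i.d. and independent of the node positions, and let $m\to\infty$. Fix $f$ and $h$, with $\|f_l\|_{(\beta)}\le L$, $\iint f_l=1$ and $\|h_l\|_{(\alpha)}\le1$ almost surely. Suppose that $\mathbb Ef_1$ satisfies (2.1) with $q=1$ and constant $2\kappa$.

Let $\vartheta$ and $\sigma_z^2$ be the mean and variance of $\iint h_1f_1$. Define $\sigma_x^2$ like $\sigma^2$, with expectations in place of averages over $l$. If $\sigma_x,\sigma_z>0$ and $(d\log n)^s/\min(n,m)\to\infty$, then
$$\frac{\hat\theta-\vartheta}{\sqrt{\sigma_x^2/n+\sigma_z^2/m}}\to\mathrm{Normal}(0,1).$$

**Remark 2.** The statement in [4] uses the normalization $\sqrt{n+m}$, which has the order of ours only when $m\asymp n$. By Theorem 2(b), no locally uniform rate faster than $\sqrt n$ is possible when $\psi_\infty\ne0$, however large $m$ is. Our centring evaluates $f$ at $z_l$, whereas [4] evaluates it at $\check z_l$. The two agree for exact covariates. Our estimator is different from that of [4], and our proofs use none of its results.

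## 5 Conclusion

The feasibility of root-$n$ inference on a separated multi-graphon depends on $m$ and $\rho$ only through the aggregate degree, and (4.2) is the exact requirement. The result is asymptotic. The set $\mathcal D$ comes from a compactness argument, and we make no claim about numerical performance. Adaptation to unknown $\beta$, and the cases $\beta\le1$ and $\alpha<1$, are not treated.

## Appendix A. Proofs

We use three classical facts from approximation theory [6].

* *Bernstein's inequality.* A finite sum of exponentials with real frequencies in $[-\Lambda,\Lambda]$ satisfies $\|g'\|_\infty\le\Lambda\|g\|_\infty$.
* *Markov's inequality.* A polynomial of fixed degree on an interval of length $t$ satisfies $\|g'\|_\infty\le Ct^{-1}\|g\|_\infty$.
* *Jackson's theorem.* The de la Vallée Poussin mean of degree at most $K$ is a convolution with a kernel bounded in $L^1$. It approximates a periodic $g$ uniformly within $CK^{-\gamma}\|g\|_{(\gamma)}$.

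### Proof of Proposition 1

*Step 1: the curve $\Phi$ belongs to $\mathcal C$.* We have $\mathbb E\hat d=d_0$ and $\operatorname{Var}(\hat d/d_0)\le C/N$, so $\hat d/d_0\to1$ in probability. Put $\mathbf f_\nu(u)=N^{-1/2}(\bar f_\nu(u,x_j))_{j\in R}$. Then
$$\Phi(u)=(d_0/\hat d)\big(U_\nu^\top\mathbf f_\nu(u)\big)_{\nu\le q}.$$
By Cauchy–Schwarz, each coordinate has $\|\cdot\|_{(\beta)}\le Ld_0/\hat d$.

Let $S_\nu=(\bar f_\nu(x_j,x_{j'})/N)_{j,j'\in R}$. The matrix Bernstein inequality [19, Theorem 1.4] states that independent centred symmetric $N\times N$ matrices with $\|X_e\|\le1$ and $\|\sum\mathbb EX_e^2\|\le v$ satisfy
$$\mathbb P\Big(\Big\|\sum X_e\Big\|\ge t\Big)\le2N\exp\{-t^2/(2v+2t/3)\}.$$
Apply it given the positions, with $v=Ld_0$. Since $d_0\gg\log n$ and the diagonal of $S_\nu$ is $O(1/N)$, we obtain $\|M_\nu/d_0-S_\nu\|=o_p(1)$.

The Frobenius norm of $S_\nu$ is at most $L$, so its $(k_0+1)$th singular value is at most $Lk_0^{-1/2}$. With $\Pi_\nu=\mathrm{Id}-U_\nu U_\nu^\top$, Weyl's inequality gives $\|\Pi_\nu S_\nu\|\le Lk_0^{-1/2}+o_p(1)$.

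Split $[0,1]$ into $J$ equal cells. With probability tending to one, each contains at least $N/(2J)$ of the $x_j$. The average of $\mathbf f_\nu(x_j)$ over the cell containing $u$ is within $L/J$ of $\mathbf f_\nu(u)$. This average equals $S_\nu y$ for a vector with $|y|\le\sqrt{2J}$. Hence $g=\Pi_\nu\mathbf f_\nu$ satisfies
$$\sup|g|\le L/J+\sqrt{2J}\big(Lk_0^{-1/2}+o_p(1)\big).$$
The derivative $g'$ is Hölder with exponent $\beta'=\min(\beta-1,1)$ and constant $L$. Therefore $\sup|g'|\le2t^{-1}\sup|g|+Lt^{\beta'}$ for $0<t\le1/2$. Choosing $t$, then $J$, then $k_0$, we make $\sup|g'|\le\kappa/(4\sqrt q)$ with probability tending to one.

The difference quotients
$$\frac{\bar f_\nu(u,v)-\bar f_\nu(u',v)}{u-u'}=\int_0^1\partial_1\bar f_\nu\big(u'+t(u-u'),v\big)dt$$
are bounded and equicontinuous in $(u,u')$. Chebyshev's inequality on a finite net and (2.1) show that, with probability tending to one,
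$$\sum_\nu|\mathbf f_\nu(u)-\mathbf f_\nu(u')|^2\ge(3\kappa/4)^2(u-u')^2\quad\text{for all }u,u'.$$
Removing the components $\Pi_\nu\mathbf f_\nu$ leaves a separation constant of at least $\kappa/2$. Since $d_0/\hat d\ge1/2$, we get $\Phi\in\mathcal C$.

*Step 2: the set $\mathcal D$.* Fix $\Gamma\in\mathcal C$. Near any $u_0$, some coordinate of $\Gamma$ has nonzero derivative, and inverting it gives a local $C^1$ left inverse of $\Gamma$. By separation, a small ball around $\Gamma(u_0)$ meets the curve only at parameters near $u_0$. A partition of unity therefore gives a compactly supported $C^1$ function $G$ with $G\circ\Gamma=\mathrm{id}$. Approximate it in $C^1$ on $[-2L,2L]^k$ by trigonometric polynomials of period $8L$, and rescale. This gives a trigonometric polynomial $G$ with $|G|\le1$ and $\min|(G\circ\Gamma)'|>0$.

The set $\mathcal C$ is compact in $C^1$. Let $\mathcal M$ be the set of laws of $\Gamma(U)$, for $\Gamma\in\mathcal C$ and $U$ uniform, with the 1-Wasserstein metric. It is a continuous image of $\mathcal C$. If $\Gamma$ and $\tilde\Gamma$ give the same law, then $\Gamma^{-1}\circ\tilde\Gamma$ is a measure-preserving homeomorphism of $[0,1]$. It is thus the identity or the reflection. So $\min|(G\circ\Gamma)'|$ depends only on the law, and by compactness it is continuous on $\mathcal M$.

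It follows that, for some $c_0>0$, finitely many open sets $\{\min|(G\circ\Gamma)'|>c_0\}$ cover $\mathcal M$. Let $\mathcal D$ consist of the corresponding $G$ and their negatives. Choose $t>0$ so that every ball of radius $2t$ lies in one of these sets. Take a finite $t$-net of $\mathcal M$, and attach to each net point a polynomial that works on its $2t$-ball.

*Step 3: selection.* When $\hat d\ge d_0/2$,
$$\sum_{j,l}|w_{jl}|^2\le kNm/\hat d^2\le C/(\rho d).\tag{A.1}$$
So the conditional mean of $|Y_i-\Phi(x_i)|^2$ is at most $C/d$. The empirical law of $(Y_i)_{i\in I}$ is therefore within $o_p(1)$ of the law of $\Phi(U)$. Select the polynomial attached to the nearest net point. With probability tending to one it satisfies $|(G\circ\Phi)'|\ge c_0$.

Choose its sign so that $G(Y_1)\le G(Y_2)$. The noiseless values differ by at least $c_0(x_2-x_1)$ and the noise is $o_p(1)$. Hence the sign is correct with probability tending to one. ∎

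### Proof of Proposition 2

Different $Z_i$ use disjoint sets of edges, which gives independence.

Shifting the contour by a unit imaginary vector gives $|c_\omega(\xi)|\le e^{C|\omega|-|\xi|}$. So, for $C_1$ large, the truncated series $E(y)=\sum_{|\xi|\le\Lambda_\omega}c_\omega(\xi)e^{\mathrm i\xi\cdot y}$ is uniformly within $C/n$ of $e^{\mathrm i\omega G(y)}$.

Fix $i$ and index the pairs $(j,l)$ by $e$. Write $A_e=A_{ijl}$, let $p_e\le\rho L$ be its conditional mean, and put $D_e=w_e\cdot\nabla$. Then
$$Z_i(\omega)=\Big[\prod_e(1+A_eD_e)E\Big](0).$$
Consider these commuting operators on trigonometric polynomials with frequencies $|\xi|\le\Lambda_\omega$, in the sup norm. Bernstein's inequality gives $\|D_e\|\le a_e:=\Lambda_\omega|w_e|$. The operator $e^{p_eD_e}$ is a translation, hence an isometry, and Taylor's formula gives $\|1+p_eD_e-e^{p_eD_e}\|\le p_e^2a_e^2/2$. By (A.1),
$$\sum_ep_e^2a_e^2\le\frac{C\Lambda_\omega^2}{nm}\le Cn^{2\zeta-1},\qquad\sum_ep_ea_e^2\le\frac{C\Lambda_\omega^2}d .$$
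Thus every product of distinct factors $1+p_eD_e$ has norm at most $C$. Moreover,
$$\Big\|\prod_e(1+p_eD_e)-\prod_ee^{p_eD_e}\Big\|\le\prod_e(1+p_e^2a_e^2/2)-1\le Cn^{2\zeta-1}.$$
Applied to $E$ and evaluated at zero, the two products give $\mathbb EZ_i(\omega)$ and $E(\Phi(x_i))$. This proves the bias bound.

Now write $1+A_eD_e=(1+p_eD_e)+(A_e-p_e)D_e$ and expand. The monomials $\prod_{e\in S}(A_e-p_e)$ are orthogonal, so
$$\operatorname{Var}Z_i(\omega)\le C\sum_{S\ne\emptyset}\prod_{e\in S}p_ea_e^2\le C\big(e^{C\Lambda_\omega^2/d}-1\big).$$
Since $d\ge\log^2n$, the exponent is at most $Cc_1^2\log n+C$. For small $c_1$ this is at most $\epsilon\log n+C$. Conclude with $e^x-1\le e^x\min(1,\sqrt x)$. ∎

### Proof of Proposition 3

The interval $\phi([0,1])$ has length at least $c_0/2$, and $\|\phi^{-1}\|_{(\beta)}\le C$. Extend $\eta\circ\phi^{-1}$ to a $2\pi$-periodic function by higher-order reflection [8] and a smooth cutoff. This extension is linear. It is bounded in the sup norm and in each $\|\cdot\|_{(\gamma)}$ with $1\le\gamma\le\beta$. Its de la Vallée Poussin mean $\mathcal J\eta\in\mathcal T_K$ satisfies
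$$\|\mathcal J\eta\|_\infty\le C\|\eta\|_\infty,\qquad\|(\mathcal J\eta)'\|_\infty\le C\|\eta\|_{(1)},\qquad\|(\mathcal J\eta)\circ\phi-\eta\|_\infty\le CK^{-\gamma}\|\eta\|_{(\gamma)}.\tag{A.2}$$
We correct $\mathcal J\eta$ so that its error becomes orthogonal to a space that approximates $g$ well.

Let $M\le K$ be a large constant. Let $\mathcal S$ be the space of piecewise polynomials of degree less than $\lceil\beta\rceil$ on $\lceil K/M\rceil$ equal cells of $[0,1]$, with no continuity imposed. Its $L^2$ projection $P$ acts cell by cell. With $C$ independent of $M$,
$$\|Pg\|_\infty\le C\max_{\text{cells}}\ \operatorname{average}|g|,\qquad\|g-Pg\|_\infty\le C(M/K)^\beta\|g\|_{(\beta)}.\tag{A.3}$$

For $S\in\mathcal S$, extend $S\circ\phi^{-1}$ by zero to $[-\pi,\pi]$, and let $VS\in\mathcal T_K$ be its Fejér mean. Then $\|VS\|_\infty\le\|S\|_\infty$. The Fejér kernel has mass at most $CM^{-1/2}$ outside $|t|\le\sqrt M/K$. Within each cell, Markov's inequality gives $|S'|\le C(K/M)\|S\|_\infty$. Hence
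$$|VS(\phi(u))-S(u)|\le CM^{-1/2}\|S\|_\infty$$
whenever $u$ is at distance at least $2\sqrt M/(c_0K)$ from the cell endpoints. The remaining points form a fraction at most $CM^{-1/2}$ of each cell.

By (A.3), the operator $\mathcal LS=P((VS)\circ\phi)$ on $(\mathcal S,\|\cdot\|_\infty)$ satisfies $\|\mathcal L-\mathrm{Id}\|\le CM^{-1/2}$. Fix $M$ so that this is at most $1/2$, and define
$$W_\phi\eta=\mathcal J\eta+V\mathcal L^{-1}P\big(\eta-(\mathcal J\eta)\circ\phi\big).$$
The second term has sup norm at most $C\min\{\|\eta\|_\infty,K^{-\gamma}\|\eta\|_{(\gamma)}\}$. With (A.2) and Bernstein's inequality, this gives the first two claims.

The error $(W_\phi\eta)\circ\phi-\eta$ is bounded by $CK^{-\gamma}\|\eta\|_{(\gamma)}$ and is annihilated by $P$. We may therefore replace $g$ by $g-Pg$ in the integral, and (A.3) gives the third claim. ∎

### Proof of Proposition 4

Put $\Delta=K^{-2\beta}+|\mu_{\phi_1}-\mu_{\phi_0}|_K$. Let $F_j$ be the distribution function of $\phi_j(U)$ for uniform $U$. The difference $D=F_0-F_1$ vanishes outside $[-1,1]$. By Fubini's theorem, for bounded $p$,
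$$\int pD=\int_0^1\int_{\phi_0(u)}^{\phi_1(u)}p(t)\,dt\,du.\tag{A.4}$$

*Step 1: low frequencies.* Taking $p=e_\omega$ with $\omega\ne0$ gives $|\int e_\omega D|=|\omega|^{-1}|\mu_{\phi_1}(\omega)-\mu_{\phi_0}(\omega)|$. By Parseval's identity, $|\int pD|\le\|p\|_\infty\Delta$ for every $p\in\mathcal T_{2K}$ of mean zero.

To handle constants, fix a smooth periodic function of mean zero that equals one on $[-1,1]$. Its $K$th Fourier partial sum has mean zero and approximates it within $CK^{-2\beta}$. Hence $|\int D|\le C\Delta$, and so
$$\Big|\int pD\Big|\le C\|p\|_\infty\Delta\qquad\text{for all }p\in\mathcal T_{2K}.\tag{A.5}$$

*Step 2: an $L^2$ bound.* Extend $\phi_j^{-1}$ to a function $\tilde F_j$ on $[-1,1]$ with $\|\tilde F_j\|_{(\beta)}\le C$, which is at most $0$ to the left of $\phi_j(0)$ and at least $1$ to the right of $b=\phi_j(1)$. On the right, use the Taylor polynomial of degree $\lceil\beta\rceil-1$ at $b$ plus $C(t-b)^{\lceil\beta\rceil}$. This is at least $1$ for large $C$, because the slope at $b$ is at least $1/L_1$. The left side is symmetric.

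Then $F_j$ is $\tilde F_j$ clipped to $[0,1]$. Clipping is nondecreasing and 1-Lipschitz, so $D^2\le(\tilde F_0-\tilde F_1)D$. By extension and Jackson's theorem, $\tilde F_0-\tilde F_1$ is within $CK^{-\beta}$ on $[-1,1]$ of an element of $\mathcal T_K$ bounded by $C$. Now (A.5) gives
$$\|D\|_{L^2}^2\le C\Delta+CK^{-\beta}\|D\|_{L^2},$$
and hence $\|D\|_{L^2}^2\le C\Delta$.

We claim that
$$|\phi_1(u)-\phi_0(u)|\le C\big(|D(\phi_0(u))|+|D(\phi_1(u))|\big).$$
If $\phi_0(u)=\phi_1(u')$ for some $u'$, then $D(\phi_0(u))=u-u'$, and the claim follows because $\phi_1$ is Lipschitz. The same argument applies with the indices exchanged. In the remaining case, suppose that $\phi_0(u)<\phi_1(u)$. Then $\phi_0(u)<\phi_1(0)$ and $\phi_1(u)>\phi_0(1)$. The two values of $D$ are $u$ and $1-u$, while the left side is at most $2$. This proves the claim. Since $\phi_j'\ge c_0/2$, integration gives
$$\|\phi_1-\phi_0\|_{L^2}^2\le C\Delta.\tag{A.6}$$

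*Step 3: conclusion.* Normalize $\|H'\|_\infty=\|g\|_{(\beta)}=1$. Let $p=\mathcal Jg$ be given by (A.2) for the chart $\phi_0$. Then $|g(u)-p(t)|\le C(K^{-\beta}+|t-\phi_0(u)|)$. By (A.4),
$$\int_0^1(H\circ\phi_1-H\circ\phi_0)g=\int H'pD+\int_0^1\int_{\phi_0(u)}^{\phi_1(u)}H'(t)\big(g(u)-p(t)\big)dt\,du .$$
Since $H'p\in\mathcal T_{2K}$, the first term is $O(\Delta)$ by (A.5). The second is at most $C(K^{-\beta}\|\phi_1-\phi_0\|_{L^2}+\|\phi_1-\phi_0\|_{L^2}^2)$ in absolute value, which is $O(\Delta)$ by (A.6). ∎

### Proof of Theorem 1

We may assume that $\alpha\le\beta$. Put $r_n=n^{-1/2-\delta}+(d\log n)^{-s/2}$, with $\delta=\delta(\beta)$ small.

Since $\mathcal D$ is finite, Proposition 1 reduces the problem to analysing one fold, with a fixed $G$ in place of $\hat G$, on the event $\mathcal E_G$. We condition on $\mathcal R$. Then $\phi$ and $K$ are fixed, and the $x_i$, $i\in I$, remain independent and uniform.

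We will use
$$n^{2\zeta-1}+K^{-s}+n^{-1/2+2\epsilon}d^{-1/4}\le Cr_n.\tag{A.7}$$
The first two terms are bounded using $\zeta<1/4$ and $\zeta s\ge\zeta(\beta+1)>1/2$. If $d\ge n^{1/(4\beta)}$, the third is at most $n^{-1/2-1/(32\beta)}$. Otherwise $r_n\ge n^{-1/4}(\log n)^{-\beta}$, which dominates it.

Write $X_i(\omega)=Z_i(\omega)-e_\omega(\phi(x_i))$. Let $y_i$ be bounded weights that depend only on the positions. Proposition 2 and (A.7) give
$$\mathbb E\sum_{|\omega|\le2K}\langle\omega\rangle^{-2}\Big|\frac1N\sum_{i\in I}y_iX_i(\omega)\Big|^2\le C\Big(n^{4\zeta-2}+\frac{n^\epsilon\log^2n}{n\sqrt d}\Big)\le Cr_n^2.\tag{A.8}$$

*Step 1: smoothing the empirical law.* This step is used only in the analysis. Let $\varphi_j(x)=\sqrt2\cos(\pi jx)$, $\bar\varphi_j=N^{-1}\sum_{i\in I}\varphi_j(x_i)$ and $J=\lceil n^{1/(8\beta+16)}\rceil$. Set $p^*=1+\sum_{j=1}^J\bar\varphi_j\varphi_j$.

Since $\mathbb E\bar\varphi_j^2=1/N$, all derivatives of $p^*-1$ up to order $\lceil\beta\rceil$ are uniformly $O_p(J^{\beta+2}n^{-1/2})=O_p(n^{-3/8})$. So, with probability tending to one, $p^*$ is a positive density and its quantile function $Q$ satisfies $\phi^*:=\phi\circ Q\in\mathcal P$.

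Expanding in cosines and applying Cauchy–Schwarz gives, simultaneously for all Lipschitz $g$,
$$\Big|\frac1N\sum_{i\in I}g(x_i)-\int gp^*\Big|\le\Big(\sum_{j>J}\frac{\bar\varphi_j^2}{\pi^2j^2}\Big)^{1/2}\|g'\|_{L^2}=O_p(r_n)\|g'\|_{L^2}.\tag{A.9}$$
Indeed, the sum in parentheses has mean at most $1/(NJ)$.

Apply (A.9) to $g=\sum_{0<|\omega|\le2K}y_\omega\,e_\omega\circ\phi$ with $\sum\omega^2|y_\omega|^2\le1$. These functions have $\|g'\|_{L^2}\le C$. By duality and (A.8), $|\bar Z-\mu_{\phi^*}|_K=O_p(r_n)$. Since $\hat\phi$ minimizes this criterion over $\mathcal P$,
$$|\mu_{\hat\phi}-\mu_{\phi^*}|_K=O_p(r_n).\tag{A.10}$$

*Step 2: the edges within $I$.* By Proposition 3, $W_{\hat\phi}\eta(t)=\int\eta\,d\lambda_t$ for signed measures $\lambda_t$ of total variation at most $C$. Thus $H_l(t,t')=\iint h_l\,d\lambda_t\,d\lambda_{t'}$ is symmetric, and
$$H_l(\cdot,t')=W_{\hat\phi}\eta_{l,t'},\qquad\eta_{l,t'}(u)=\int h_l(u,\cdot)\,d\lambda_{t'},\qquad\|\eta_{l,t'}\|_{(\alpha)}\le C.\tag{A.11}$$
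So $H_l$ and its gradient are bounded by $C$, whatever the data. In particular,
$$\sum_{\omega,\omega'}\langle\omega\rangle\langle\omega'\rangle|\hat H_l(\omega,\omega')|^2\le C.\tag{A.12}$$

By (A.12), the coefficient of $A_{ijl}$ in $T(h)$ has square at most $CV_iV_j$, where $V_i=\sum_{|\omega|\le K}|Z_i(\omega)|^2/\langle\omega\rangle$. For $i\ne j$, Proposition 2 gives $\mathbb EV_iV_j\le Cn^{2\epsilon}\log^2n$.

These coefficients do not involve edges within $I$. Given the positions and all other edges, the variance of $T(h)/(N^2m\rho)$ therefore has expectation at most $Cn^{2\epsilon}\log^2n/(nd)\le Cr_n^2$. Hence
$$\frac{T(h)}{N^2m\rho}=\frac1{N^2m}\sum_l\sum_{i\ne j}f_l(x_i,x_j)\sum_{\omega,\omega'}\hat H_l(\omega,\omega')Z_i(\omega)Z_j(\omega')+O_p(r_n).$$

*Step 3: the embedding noise.* Substitute $Z_i(\omega)=e_\omega(\phi(x_i))+X_i(\omega)$ in the last display. The bounds below use only the deterministic bounds on $H_l$, so its dependence on the data is harmless.

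Apply Cauchy–Schwarz to the Fourier coefficients of the Lipschitz function $H_l(\cdot,\phi(x_j))$. Each of the two terms linear in $X$ is then bounded by
$$\frac C{Nm}\sum_{l,j}\Big(\sum_{|\omega|\le K}\langle\omega\rangle^{-2}\Big|\frac1N\sum_{i\ne j}f_l(x_i,x_j)X_i(\omega)\Big|^2\Big)^{1/2}.$$
This has mean $O(r_n)$ by (A.8).

By (A.12), the term quadratic in $X$ is bounded by
$$\frac Cm\sum_l\Big(\sum_{|\omega|,|\omega'|\le K}\frac{|S_{l\omega\omega'}|^2}{\langle\omega\rangle\langle\omega'\rangle}\Big)^{1/2},\qquad S_{l\omega\omega'}=\frac1{N^2}\sum_{i\ne j}f_l(x_i,x_j)X_i(\omega)X_j(\omega').$$
Split each $X_i$ into its mean given the positions and a centred part. Products of centred parts over different unordered pairs are orthogonal. Proposition 2 therefore gives
$$\mathbb E|S_{l\omega\omega'}|^2\le C(n^{4\zeta-2}+n^{\epsilon-1})^2\le Cn^{2\epsilon-2}.$$
The quadratic term is thus $O_p(n^{\epsilon-1}\log n)=O_p(r_n)$.

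What remains is the average of the uniformly Lipschitz functions $f_l(x_i,x_j)H_l(\phi(x_i),\phi(x_j))$. Add the diagonal, at cost $O(1/N)$, and apply (A.9) in each variable. With $f_l^*(u,v)=f_l(Q(u),Q(v))$, we obtain
$$\frac{T(h)}{N^2m\rho}=\frac1m\sum_l\iint H_l(\phi^*(u),\phi^*(v))f_l^*(u,v)\,du\,dv+O_p(r_n).$$

*Step 4: the approximation error.* Propositions 3 and 4, with (A.7) and (A.10), give simultaneously for all $\eta$ and $g$
$$\Big|\int_0^1\big((W_{\hat\phi}\eta)\circ\phi^*-\eta\big)g\Big|\le O_p(r_n)\|\eta\|_{(\alpha)}\|g\|_{(\beta)}.$$
Note that $\|f_l^*\|_{(\beta)}\le C$. By (A.11), for fixed $v$ this bound lets us replace $H_l(\phi^*(u),\phi^*(v))$ by $\eta_{l,\phi^*(v)}(u)$. The latter equals $(W_{\hat\phi}h_l(u,\cdot))(\phi^*(v))$. A second application, for fixed $u$, replaces it by $h_l(u,v)$. Therefore
$$\frac{T(h)}{N^2m\rho}=\frac1m\sum_l\iint h_lf_l^*+O_p(r_n).\tag{A.13}$$

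*Step 5: linearization.* Let $F^*=Q^{-1}$. We have
$$\|Q-\mathrm{id}\|_\infty=\|F^*-\mathrm{id}\|_\infty\le\sum_{j\le J}|\bar\varphi_j|/j=O_p(n^{-1/2}\log n).$$
Since $Q-\mathrm{id}=(\mathrm{id}-F^*)\circ Q$ and $\|p^*-1\|_\infty=O_p(n^{-3/8})$, it follows that $Q-\mathrm{id}=\mathrm{id}-F^*+O_p(n^{-7/8}\log n)$ uniformly.

Define
$$a_h(u)=\frac2m\sum_l\int_0^1 h_l\,\partial_1f_l\,dv,\qquad\psi_h(x)=\int_0^1 a_h(u)\big(u-\mathbf 1\{x\le u\}\big)du .$$
Expand $f_l^*$ to first order. The remainder is $O(\|Q-\mathrm{id}\|_\infty^{\min(\beta,2)})=O_p(r_n)$, because $\beta>1$. By symmetry, the right side of (A.13) equals
$$\theta+\int a_h\,(\mathrm{id}-F^*)+O_p(r_n)=\theta+\int\psi_hp^*+O_p(r_n)=\theta+\frac1N\sum_{i\in I}\psi_h(x_i)+O_p(r_n).$$
The last equality uses (A.9) and $\psi_h'=a_h$.

The same expansion holds for $h\equiv1$, with leading term $1$. Since $\psi=\psi_h-\theta\psi_1$, taking the ratio gives
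$$\hat\theta_I=\theta+\frac1N\sum_{i\in I}\psi(x_i)+O_p(r_n).$$
Averaging over the folds proves (4.1), as only boundedly many nodes are omitted.

Under (4.2), $r_n=o(n^{-1/2})$. The function $\psi$ is centred and uniformly bounded, so Lindeberg's theorem applies. The leading terms of the $B$ folds are independent and identically distributed, which gives the Student limit. ∎

### Proof of Theorem 2(a)

*Step 1: the two models.* Put $w_0=5-2\cos1$ and
$$f^0(u,v)=(3+\sin u+\sin v)/w_0$$
in every layer. Then $f^0\in\mathcal F(\beta,3/2,1/8)$.

We use a classical cutoff function. Let $\chi$ be the density of $1/2+c\sum_{j\ge1}j^{-5/4}V_j$, where the $V_j$ are independent and uniform on $[-1,1]$. For small $c$ it is supported in $[1/4,3/4]$. Its Fourier transform is a product of sinc factors, each of modulus at most $1/2$ when $cj^{-5/4}|t|\ge2$. Hence $|\hat\chi(t)|\le2\exp(-c'|t|^{4/5})$, and $\chi$ is smooth.

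Let $\Omega$ be the least multiple of $2\pi$ above $C_2\sqrt{d\log n}$, and set
$$g(x)=c_2\Omega^{-\beta}\chi(x)\cos(\Omega x+\tau).$$
Choose the phase $\tau$ so that $\int g(x)\cos x\,dx=0$. This is possible because adding $\pi$ to $\tau$ reverses the sign of the integral.

We have $\|g\|_{(\beta)}\le Cc_2$. For small $c_2$, the function $F=\mathrm{id}+g$ is therefore a distribution function on $[0,1]$, and $Q=F^{-1}$ satisfies $\|Q-\mathrm{id}\|_{(\beta)}\le Cc_2$. Put $f^1(u,v)=f^0(Q(u),Q(v))$. The choice of $\tau$ gives $\iint f^1=1$, so $f^1\in\mathcal F$ for small $c_2$. Sampling from $f^1$ is the same as sampling from $f^0$ with positions of density $1+g'$.

*Step 2: total variation.* Changing the law of $(x_1,x_2)$ costs $O(\|g'\|_\infty)=o(1)$. We change the other positions one at a time. Fix $i\ge3$ and all positions except $x_i$. Let $P_x(\mathbf a)$ be the probability that the edges at node $i$ take the values $\mathbf a$ when $x_i=x$. It suffices to show, uniformly in the other positions, that
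$$\sum_{\mathbf a}\Big|\int P_x(\mathbf a)g'(x)\,dx\Big|=o(1/n).\tag{A.14}$$

The function $P_x(\mathbf a)=\sum_\omega p_\omega(\mathbf a)e^{\mathrm i\omega x}$ is a trigonometric polynomial in $x$. At $x\pm\mathrm iy$, with $x$ real and $0\le y\le1$, each edge probability $p$ satisfies $\rho/4\le\operatorname{Re}p\le0.7$ and $|\operatorname{Im}p|\le\rho y$. Hence
$$|p|+|1-p|\le1+\frac{(\operatorname{Im}p)^2}{2\operatorname{Re}p}+\frac{(\operatorname{Im}p)^2}{2(1-\operatorname{Re}p)}\le1+C\rho y^2 .$$
There are fewer than $nm$ such factors, so $\sum_{\mathbf a}|P_{x\pm\mathrm iy}(\mathbf a)|\le e^{Cdy^2}$. Shifting the contour gives
$$\sum_{\mathbf a}|p_\omega(\mathbf a)|\le e^{Cdy^2-|\omega|y},\qquad0\le y\le1.\tag{A.15}$$
Also,
$$g_\omega:=\Big|\int e^{\mathrm i\omega x}g'(x)\,dx\Big|\le|\omega|\,\Omega^{-\beta}\big(|\hat\chi(\omega-\Omega)|+|\hat\chi(\omega+\Omega)|\big),$$
so that $\sum_\omega g_\omega\le C$.

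For $|\omega|\le\Omega/2$, use (A.15) with $y=0$. These frequencies contribute at most $C\Omega\exp(-c\Omega^{4/5})$ to (A.14). This is $o(1/n)$, because $\Omega\ge(\log n)^{3/2}$. For $|\omega|>\Omega/2$, use $y=\sqrt{\log n/d}$. These frequencies contribute at most $Cn^{C-C_2/2}$, which is $o(1/n)$ for large $C_2$. This proves (A.14).

*Step 3: separation of the targets.* Take $h(u,v)=\eta(u)+\eta(v)$ with $\int_0^1\eta=0$, and let $\Xi(u)=\int_0^u\eta$. Substitution and integration by parts give
$$\theta(f^1)=\frac2{w_0}\int_0^1\eta(u)\sin Q(u)\,du=-\frac2{w_0}\int_0^1\Xi(F(x))\cos x\,dx .$$
Therefore
$$\frac{w_0}2\big(\theta(f^0)-\theta(f^1)\big)=\int_0^1\big(\Xi(x+g(x))-\Xi(x)\big)\cos x\,dx.\tag{A.16}$$

If $\alpha\ge\beta$, take $\eta(u)=u-1/2$. Then (A.16) equals $\int\eta g\cos+\frac12\int g^2\cos$. The first integral decays faster than any power of $\Omega$, by repeated integration by parts. The second is at least $c\Omega^{-2\beta}$.

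If $\alpha<\beta$, take $\eta(u)=\Omega^{-\alpha}\cos(\Omega u+\tau)$. Then $\|\eta'\|_\infty\le1$, so (A.16) equals $\int\eta g\cos+O(\Omega^{-2\beta})$. This is at least $c\Omega^{-\alpha-\beta}$.

In both cases $\|h\|_{(\alpha)}\le C$. Dividing $h$ by this constant proves the lower bound.

Finally, suppose that (4.2) fails. Along a subsequence, $\sqrt n(\theta(f^0)-\theta(f^1))\ge c$. Consider the event that $\tilde\theta$ exceeds the midpoint of the two targets. Centred normal limits with bounded variance would give it probability at least $1/2+c'$ under $f^0$, and at most $1/2-c'$ under $f^1$. This contradicts Step 2. ∎

### Proof of Theorem 2(b)

Let $\varsigma\ne0$ be smooth with $\int_0^1\varsigma=0$, and let $Q_t$ be the quantile function of the density $1+t\varsigma$. Put
$$f^t_l(u,v)=f_l(Q_t(u),Q_t(v))/c_t,\qquad\rho_t=c_t\rho,$$
where $c_t=1+O(t)$ restores the normalization. The Hölder and separation bounds change by factors $1+O(t)$. So these models lie in the stated neighbourhood for small $t$.

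Since $Q_t(u)=u-t\int_0^u\varsigma+O(t^2)$, a first-order expansion gives, uniformly in $n$,
$$\theta(f^t)=\theta(f)+t\int\psi\varsigma+o(t).$$

The data under $(\rho_t,f^t)$ can be generated with the kernel $\rho f$, which does not depend on $t$, from positions of density $1+t\varsigma$. Any estimator is thus a randomized function of those positions. Their likelihood ratio is $\prod_i(1+t\varsigma(x_i))$, also after conditioning on $x_1<x_2$. At $t=\tau/\sqrt n$, this experiment is locally asymptotically normal with information $\int\varsigma^2$.

The local asymptotic minimax theorem [20, Theorem 3.11.5] states that, in such an experiment, the limiting local maximal risk for a bowl-shaped loss is at least that of a centred normal variable. Its variance is the squared derivative of the parameter divided by the information, here $(\int\psi_\infty\varsigma)^2/\int\varsigma^2$. The supremum over $\varsigma$ is $\int\psi_\infty^2$, which proves (b).

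For $f=f^0$ and $h$ proportional to $u+v-1$, the function $a$ is not identically zero, so $\sigma>0$. This supplies the term $n^{-1/2}$ in the minimax rate. ∎

### Proof of Corollary 1

The functions $\partial_1f_l$ are bounded and equicontinuous, so their average converges uniformly, in probability, to its mean. Hence $f\in\mathcal F$ with probability tending to one, and (4.1) applies conditionally on the $(z_l,\check z_l)$.

By the law of large numbers, $\psi$ converges in $L^2$, in probability, to a deterministic $\psi_\infty$ with $\int\psi_\infty^2=\sigma_x^2$. Since the layers are independent of the node positions,
$$\hat\theta-\vartheta=\frac1n\sum_i\psi_\infty(x_i)+\frac1m\sum_l\Big(\iint h_lf_l-\vartheta\Big)+o_p\big(\min(n,m)^{-1/2}\big).$$
The two averages are independent, and each is asymptotically normal. ∎
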